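\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NC}{\mathcal{N}_{\CC}}
\newcommand{\Ys}{\mathcal{Y}_s}
\newcommand{\ball}{\mathbb{B}_{\mathrm{PL}}}
\newcommand{\pl}[1]{\|#1\|_{\mathrm{PL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
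\DeclareMathOperator{\conv}{conv}

\title{\bfseries Mixed-integer Lagrangian methods:\\
short proofs and a corrected optimality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two central results of De~Marchi's Lagrangian framework for mixed-integer
nonlinear optimization are revisited. The convergence theorem, that feasible
accumulation points of a safeguarded augmented Lagrangian method are
asymptotically KKT-critical, is proved at full strength from one estimate on the
residual. The optimality theorem, that all local minimizers are asymptotically
KKT-critical, is shown to be false, even for a linear problem in one binary
variable. A corrected version is proved with constant sequences and zero
multipliers, without penalization. The asymptotically KKT-critical points are
also determined exactly when the integer variables enter through linear terms
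and the constraint set is polyhedral.

\medskip
\noindent\textbf{Keywords} Mixed-integer nonlinear programming, Sequential
optimality conditions, Augmented Lagrangian methods, Duality gap.

\noindent\textbf{AMS MSC} 65K05, 90C11, 90C30, 90C46.
\end{abstract}

\tableofcontents

\section{Introduction}

Local methods for mixed-integer nonlinear programming give up global optimality
and aim instead at a first-order condition. In continuous optimization a standard
choice is the asymptotic Karush--Kuhn--Tucker (AKKT) condition. It holds at local
minimizers and at feasible accumulation points of safeguarded augmented Lagrangian
(AL) methods \cite{ABMS,AHM,BM}. De~Marchi \cite{DM} introduced a mixed-integer
counterpart, based on the partial localization of \cite{MILA}, and stated both
properties for it:
\begin{itemize}
\item \emph{necessity} \cite[Theorem~2.8]{DM}: every local minimizer is
AKKT-critical;
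\item \emph{convergence} \cite[Theorem~3.3]{DM}: every feasible accumulation point
of the AL method is AKKT-critical.
\end{itemize}

The arguments in \cite{DM} follow continuous models. For necessity, one minimizes
a sequence of proximal penalty functions, shows that the minimizers converge, and
extracts multipliers from their optimality conditions. This is the method of
\cite{McShane,AHM} and \cite[Proposition~2.5]{DJKM}, and also of the elementary
account \cite{HS}. For convergence, one treats separately the cases of a vanishing
and a nonvanishing penalty parameter; see \cite[Chapter~6]{BM} and, for a recent
treatment, \cite[Lemma~3.2 and Theorem~3.8]{BDM}. We ask how much of this work the
mixed-integer statements require.

The problem under study is
\begin{equation}\tag{P}\label{P}
\text{minimize}~f(x)\quad\text{over}~x\in\XX\quad
\text{subject to}~c(x)\in\CC .
\end{equation}
Here $\CC\subseteq\R^m$ is nonempty, closed and convex. We write
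$x=(u,z)\in\R^n$, where either block may be absent, and $\XX$ consists of the
points of a closed convex polyhedron whose block $z$ is integer. The following is
assumed throughout.

\begin{assumption}\label{ass}
In \eqref{P},
\begin{enumerate}
\item[(a)] $f$ and $c$ are continuously differentiable on an open set containing
$\XX$;
\item[(b)] $\XX$ is nonempty, and $z$ takes finitely many values on $\XX$.
\end{enumerate}
\end{assumption}
\noindent
The further requirements in \cite[Assumptions~1.1(a) and~3.1]{DM}, a finite
optimal value and subproblems bounded from below, will not be used.

\subsection{Outline and Contribution}

Only one of the two statements can be proved as it stands. Our results are the
following.
\begin{itemize}
\item Necessity is false under the assumptions of \cite{DM}
(Example~\ref{ex:false}). We prove it under an added hypothesis
(Theorem~\ref{thm:nec}), which holds, for instance, if $c$ does not depend on $z$
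and $f$ is concave in $z$. The proof lets the trust region shrink at the minimizer
itself, so that no penalized problem is needed---see Section~\ref{sec:opt}.
\item Convergence is proved at full strength (Theorem~\ref{thm:conv}). The
ingredients are classical and the gain here is modest: one inequality replaces the
separate treatment of two cases. We also dispense with \cite[Lemma~3.2]{DM}, whose
well-posedness assertion fails in general---see Section~\ref{sec:al}.
\item For integer variables entering through linear terms, we identify the
obstruction to necessity as a duality gap, and give a stronger necessary condition
in the absence of ties---see Section~\ref{sec:further}. The two main proofs do not
depend on that section.
\end{itemize}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\proj_\CC$ and $\dist_\CC$ for
the associated projection and distance. The \textsc{normal cone} at $s\in\CC$ is
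$\NC(s):=\{y\mid \ip{y}{s'-s}\le0\ \forall s'\in\CC\}$. We use three textbook
facts \cite{BC}: the map $\proj_\CC$ is nonexpansive and, for every $p\in\R^m$,
\begin{equation}\label{eq:proj}
p-\proj_\CC(p)\in\NC(\proj_\CC(p)),\qquad
\nabla\big(\tfrac12\dist_\CC^2\big)(p)=p-\proj_\CC(p).
\end{equation}

\section{Optimality Concepts}\label{sec:opt}

We recall the definitions of \cite[Section~2]{DM} and examine what remains of
them as the radius tends to zero.

\subsection{Neighborhoods with Vanishing Radius}

Let $\pl{x}$ be a fixed norm of the real block $u$ of $x$, or zero if that block
is absent, and put $\ball(x,\Delta):=\{w\mid\pl{w-x}\le\Delta\}$. By
Assumption~\ref{ass}(b), the set $\XX\cap\ball(x,\Delta)$ is compact. For a
differentiable function $\varphi$, a point $x\in\XX$ and $\Delta\ge0$, the
\textsc{criticality measure} is
\begin{equation}\label{eq:psi}
\Psi_\varphi(x,\Delta):=\max_{w\in\XX\cap\ball(x,\Delta)}
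\ip{\nabla\varphi(x)}{x-w}\ \ge0 .
\end{equation}

\begin{definition}
A point $\bar x\in\XX$ is \textsc{feasible} if $c(\bar x)\in\CC$. A feasible
$\bar x$ is a \textsc{local minimizer} if it minimizes $f$ among the feasible
points of $\ball(\bar x,\Delta)$ for some $\Delta>0$. Given $\varepsilon\ge0$, a
point $\bar x\in\XX$ is \textsc{$\varepsilon$-critical} for $\varphi$ if
$\Psi_\varphi(\bar x,\Delta)\le\varepsilon$ for some $\Delta>0$.
\end{definition}

At radius zero the neighborhood becomes the \textsc{fibre}
$F(x):=\XX\cap\ball(x,0)$. This is the finite set of points of $\XX$ with the same
real block as $x$.

\begin{lemma}\label{lem:radius}
For every $x\in\XX$, $\Psi_\varphi(x,1/k)\to\Psi_\varphi(x,0)$ as $k\to\infty$.
\end{lemma}
\begin{proof}
The sequence is nonincreasing and bounded below by $\Psi_\varphi(x,0)$. Maximizers
in \eqref{eq:psi} for $\Delta=1/k$ lie in the compact set $\XX\cap\ball(x,1)$, so
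they have an accumulation point $w$, which belongs to $F(x)$. The limit therefore
equals $\ip{\nabla\varphi(x)}{x-w}\le\Psi_\varphi(x,0)$.
\end{proof}

\subsection{Necessary Conditions in Lagrangian Form}

Let $\LL(x,y):=f(x)+\ip{y}{c(x)}$ be the Lagrangian of \eqref{P}.

\begin{definition}[{\cite[Definition~2.6]{DM}}]\label{def:akkt}
A point $\bar x\in\XX$ is \textsc{AKKT-critical} if there are $x^k\to\bar x$,
$s^k\in\CC$, $y^k\in\NC(s^k)$ and $\Delta_k>0$ with
\[
\Psi_{\LL(\cdot,y^k)}(x^k,\Delta_k)\to0
\qquad\text{and}\qquad c(x^k)-s^k\to0 .
\]
\end{definition}

The points $x^k$ are understood to lie in $\XX$, where $\Psi$ is defined. Must a
local minimizer be AKKT-critical? The answer is no, and it remains no if
\eqref{eq:psi} is also used at points $x^k\notin\XX$.

\begin{example}[Failure of necessity]\label{ex:false}
Let $\XX=\{0,1\}$, with one integer variable. Both problems below satisfy all the
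assumptions of \cite{DM}, and both have the unique global minimizer $0$.
\begin{enumerate}
\item[(a)] Take $f(x)=-x$, $c(x)=x$ and $\CC=(-\infty,\frac12]$. If $x^k\to0$ and
$c(x^k)-s^k\to0$, then eventually $s^k$ is interior to $\CC$, which forces
$y^k=0$. Whatever the radii,
\[
\Psi_{\LL(\cdot,y^k)}(x^k,\Delta_k)=\max_{w\in\{0,1\}}(w-x^k)=1-x^k\to1 .
\]
\item[(b)] Take $f(x)=(x-\frac14)^2$, $c\equiv0$ and $\CC=\{0\}$. If $x^k\to0$,
the choice $w=1$ gives
$\Psi_{\LL(\cdot,y^k)}(x^k,\Delta_k)\ge(2x^k-\frac12)(x^k-1)\to\frac12$.
\end{enumerate}
In neither case is $0$ AKKT-critical. Appending a free real variable, on which $f$
and $c$ do not depend, gives counterexamples with both kinds of variables.
\end{example}

The gap in the proof of \cite[Theorem~2.8]{DM} is the step declaring a minimizer
of the penalty function to be $0$-critical. The result invoked there
\cite[Proposition~2.4]{MILA} assumes an objective of the form $f_0(u)+\ip{a}{z}$,
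and the penalty function is not of that form. In (a) it is
$-x+x^2+\rho\max\{0,x-\frac12\}^2$ with $\rho>0$. Its minimizer over $\XX$ is $0$,
where its derivative is $-1$.

In both examples the linear model favours a change of the integer variable. In (a)
the change is infeasible, and in (b) the model underestimates its cost. Excluding
these two effects is enough.

\begin{theorem}\label{thm:nec}
Let $x^\star$ be a local minimizer for \eqref{P} such that
\begin{equation}\label{eq:H}
c(w)\in\CC\quad\text{and}\quad
f(w)\le f(x^\star)+\ip{\nabla f(x^\star)}{w-x^\star}
\qquad\text{for all }w\in F(x^\star).
\end{equation}
Then $x^\star$ is AKKT-critical.
\end{theorem}
\begin{proof}
Each $w\in F(x^\star)$ is feasible and lies in every $\ball(x^\star,\Delta)$, so
\[
\ip{\nabla f(x^\star)}{x^\star-w}\le f(x^\star)-f(w)\le0 .
\]
Thus $\Psi_f(x^\star,0)=0$. By Lemma~\ref{lem:radius}, Definition~\ref{def:akkt}
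is met by $x^k:=x^\star$, $s^k:=c(x^\star)$, $y^k:=0$ and $\Delta_k:=1/k$.
\end{proof}

\begin{remark}\label{rem:scope}
By Example~\ref{ex:false}, neither half of \eqref{eq:H} can be omitted. The
hypothesis holds in each of the following situations.
\begin{itemize}
\item The map $c$ does not depend on $z$, and $f$ is concave (for instance affine)
in $z$.
\item The fibre is $F(x^\star)=\{x^\star\}$. This is so when there are no integer
variables.
\item An arbitrary instance of \eqref{P} has been rewritten with real copies of
its integer variables, as suggested for objectives in \cite[Section~1]{MILA}. That
is, one adds real variables $t$, includes $t=z$ in $\XX$, and evaluates $f$ and
$c$ at $(u,t)$. Local minimizers remain local minimizers, and all fibres become
singletons.
\end{itemize}
\end{remark}

The proof is short because Definition~\ref{def:akkt} lets the radii vanish. It
shows, in fact, that \emph{every} feasible point with a singleton fibre is
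AKKT-critical. One might hope that a longer argument would keep the radii away from
zero, or give $\Psi=o(\Delta_k)$. Under the hypotheses of Theorem~\ref{thm:nec}
neither is possible.

\begin{example}[The radii must vanish]\label{ex:tie}
Let
\[
\XX=\{(u,z)\in\R^2\times\Z^2\mid 0\le u_i\le z_i,\ z_1+z_2\le1\},
\]
with $f=-u_1-u_2$, $c=u_1-u_2$, $\CC=\{0\}$ and $\pl{x}=\|u\|_\infty$. All feasible
points have $u=0$, so the origin is a global minimizer, and it satisfies
\eqref{eq:H}. It is isolated in $\XX$, so $x^k\to0$ forces $x^k=0$ eventually. Put
$\tau=\min\{\Delta,1\}$. Testing $w=(\tau e_i,e_i)$ for the two unit vectors $e_i$
gives, for every $y$,
\[
\Psi_{\LL(\cdot,y)}(0,\Delta)\ge\tau\max\{1-y,1+y\}\ge\min\{\Delta,1\}.
\]
\end{example}

\section{Augmented Lagrangian Framework}\label{sec:al}

We turn to convergence. No hypothesis beyond Assumption~\ref{ass} is made in this
section.

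\subsection{Algorithm}

For $\mu>0$, the AL function of \eqref{P} is
\[
\LL_\mu(x,y):=f(x)+\frac1{2\mu}\dist_\CC^2(c(x)+\mu y)-\frac\mu2\|y\|^2 .
\]
Every run of \cite[Algorithm~3.1]{DM} is a run of the following scheme.

\begin{algorithm}[Safeguarded AL method]\label{alg}
Let $\mu_0>0$ and $\kappa,\theta\in(0,1)$, let $\Ys\subseteq\R^m$ be bounded, and
let $\varepsilon_j,\eta_j\ge0$ tend to zero. For $j=0,1,2,\dots$:
\begin{enumerate}
\item Choose $\widehat y^j\in\Ys$.
\item Find $x^j\in\XX$ with
$\Psi_{\LL_{\mu_j}(\cdot,\widehat y^j)}(x^j,\Delta_j)\le\varepsilon_j$ for some
$\Delta_j>0$.
\item Put $s^j:=\proj_\CC(c(x^j)+\mu_j\widehat y^j)$, $v^j:=c(x^j)-s^j$ and
$y^j:=\widehat y^j+v^j/\mu_j$.
\item If $j=0$ or $\|v^j\|\le\max\{\eta_j,\theta\|v^{j-1}\|\}$, keep
$\mu_{j+1}:=\mu_j$. Otherwise choose $\mu_{j+1}\in(0,\kappa\mu_j]$.
\end{enumerate}
\end{algorithm}

\subsection{Convergence Analysis}

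Near a feasible point, the residual $v^j$ can stay large only if $\mu_j$ does, and
Step~4 prevents both from staying large. This gives \cite[Theorem~3.3]{DM}.

\begin{theorem}\label{thm:conv}
Every feasible accumulation point $x^\star$ of a sequence $\{x^j\}$ generated by
Algorithm~\ref{alg} is AKKT-critical.
\end{theorem}
\begin{proof}
Let $x^j\to x^\star$ along $J\subseteq\N$, and let $M$ bound the norms in $\Ys$.
Step~3 says that $\mu_jy^j=p-\proj_\CC(p)$ for $p=c(x^j)+\mu_j\widehat y^j$. By
\eqref{eq:proj}, $y^j\in\NC(s^j)$ and
$\nabla_x\LL_{\mu_j}(x^j,\widehat y^j)=\nabla_x\LL(x^j,y^j)$, so Step~2 reads
$\Psi_{\LL(\cdot,y^j)}(x^j,\Delta_j)\le\varepsilon_j$. We are therefore done if
$v^j\to0$ along a subsequence of $J$.

Otherwise there is $\delta>0$ such that, for all large $j\in J$,
\begin{equation}\label{eq:key}
\delta\le\|v^j\|\le\dist_\CC(c(x^j))+M\mu_j ,
\end{equation}
where the second inequality holds because $\proj_\CC$ is nonexpansive. The
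distance tends to zero along $J$, so $\mu_j\not\to0$, and the test in Step~4 fails
only finitely often. Hence $\|v^j\|\le\max\{\delta/2,\theta\|v^{j-1}\|\}$ for all
large $j\in\N$. As $\theta<1$, eventually $\|v^j\|\le\delta/2$, contradicting
\eqref{eq:key}.
\end{proof}

The proof uses the bound on $\widehat y^j$ and the rule in Step~4, and no proof
can do without either. In Example~\ref{ex:false}(a), take $x^j=0$ and
$\widehat y^j=1+1/(2\mu_j)$. Then $v^j=-\frac12$ and $y^j=1$, so the gradient in
Step~2 vanishes, although the feasible limit $0$ is not AKKT-critical. With
constant $\mu_j$ this sequence violates only Step~4. With $\mu_j$ updated by Step~4
it violates only the boundedness of $\Ys$.

\begin{remark}
As in \cite{DM}, the theorem presupposes an infinite sequence of iterates.
Contrary to \cite[Lemma~3.2]{DM}, the assumptions made there do not guarantee that
Step~2 can be carried out. In Example~\ref{ex:false}(a), take $\Ys=\{0\}$ and
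$\mu_0=\frac14$. The derivative of $\LL_{\mu_0}(\cdot,0)$ is $-1$ at $0$ and $1$ at
$1$. The criticality measure equals $1$ at both points, so Step~2 has no solution
when $\varepsilon_0<1$.
\end{remark}

\section{Further Characterizations}\label{sec:further}

Section~\ref{sec:opt} leaves two questions. Exactly which points are
AKKT-critical, and when does a minimizer satisfy more? We address them for data of
the form
\begin{equation}\label{eq:lin}
f(u,z)=f_0(u)+\ip az,\qquad c(u,z)=c_0(u)+Bz ,
\end{equation}
with $f_0$ and $c_0$ continuously differentiable.

\subsection{Relationship with Lagrangian Relaxation}

Write $Z(u):=\{z\mid(u,z)\in\XX\}$. Call a set $Z$ a \textsc{limiting fibre} at
$\bar x=(\bar u,\bar z)$ if $\bar z\in Z$ and there is a sequence $u^k\to\bar u$,
possibly constant, with $Z(u^k)=Z$ for all $k$.

\begin{theorem}\label{thm:lp}
Suppose that \eqref{eq:lin} holds and $\CC$ is polyhedral. A feasible point
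$\bar x=(\bar u,\bar z)$ is AKKT-critical if and only if, for some limiting fibre
$Z$ at $\bar x$, the vector $\bar z$ solves the linear program
\begin{equation}\label{eq:lp}
\text{\rm minimize}~\ip az\quad\text{\rm over}~z\in\conv Z\quad
\text{\rm subject to}~c_0(\bar u)+Bz\in\CC .
\end{equation}
\end{theorem}
\begin{proof}
If $\bar z\in Z=Z(u)$, then for every $y$
\begin{equation}\label{eq:zero}
\Psi_{\LL(\cdot,y)}((u,\bar z),0)=\max_{z\in\conv Z}\ip{a+B^\top y}{\bar z-z}.
\end{equation}

Take sequences as in Definition~\ref{def:akkt}. By Assumption~\ref{ass}(b), along
a subsequence $x^k=(u^k,\bar z)$ and $Z(u^k)$ is a fixed set $Z$. Since
$s^k\to c(\bar x)$, for large $k$ each inequality defining $\CC$ that is active at
$s^k$ is active at $c(\bar x)$. Hence $y^k\in\NC(c(\bar x))$. For $z$ feasible in
\eqref{eq:lp} this gives $\ip{y^k}{B(z-\bar z)}\le0$, and by \eqref{eq:zero}
\[
\ip a{\bar z-z}\le\ip{a+B^\top y^k}{\bar z-z}
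\le\Psi_{\LL(\cdot,y^k)}(x^k,\Delta_k)\to0 .
\]
So $\bar z$ solves \eqref{eq:lp}.

Conversely, let $\bar z$ solve \eqref{eq:lp}, where $Z=Z(u^k)$ and $u^k\to\bar u$.
Linear programming duality provides $y\in\NC(c(\bar x))$ such that $\bar z$
minimizes $\ip{a+B^\top y}{\cdot}$ over $\conv Z$. Then \eqref{eq:zero} vanishes at
$x^k:=(u^k,\bar z)$. By Lemma~\ref{lem:radius} there are $\Delta_k>0$ with
$\Psi_{\LL(\cdot,y)}(x^k,\Delta_k)\le1/k$. Take $y^k:=y$ and $s^k:=c(\bar x)$.
\end{proof}

Without real variables, \eqref{eq:lp} is Geoffrion's primal description of the
Lagrangian dual bound \cite{Geo}. A solution of such an integer linear program is
thus AKKT-critical precisely when there is no duality gap. In
Example~\ref{ex:false}(a) the gap is $\frac12$.

\subsection{A Normalized Criticality Measure}

For $\XX=\R^n$, the quotient $\Psi_\varphi(x,\Delta)/\Delta$ is the dual norm of
$\nabla\varphi(x)$. It is therefore this quotient that corresponds to the classical
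AKKT residual. Example~\ref{ex:tie} shows that it need not tend to zero when the
minimizer is tied with another point of its fibre. In the absence of ties, the
penalty argument of McShane \cite{McShane} applies. We include it as a repair of
the approach in \cite{DM} and claim no novelty for the method.

\begin{theorem}\label{thm:norm}
Suppose that \eqref{eq:lin} holds with $B=0$. Let $x^\star=(u^\star,z^\star)$ be a
local minimizer with $f(w)\ne f(x^\star)$ for all
$w\in F(x^\star)\setminus\{x^\star\}$. Then there are sequences as in
Definition~\ref{def:akkt} with $\Delta_k\to0$ and
$\Psi_{\LL(\cdot,y^k)}(x^k,\Delta_k)/\Delta_k\to0$.
\end{theorem}
\begin{proof}
Choose $\delta>0$ such that $x^\star$ is optimal among the feasible points of
$K:=\XX\cap\ball(x^\star,\delta)$, and $\gamma>0$ such that
$\|u\|\le\gamma\pl{(u,z)}$ for all $(u,z)$. For $\rho>0$ put
\[
\pi_\rho(x):=f(x)+\|u-u^\star\|^2+\tfrac\rho2\dist_\CC^2(c(x)).
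\]
Fix $\varepsilon>0$ so small that $\|x-x^\star\|<\varepsilon$ implies
$\pl{x-x^\star}<\delta$. The sets $\{x\in K\mid\pi_\rho(x)>f(x^\star)\}$ are open
in $K$ and increase with $\rho$. They cover $K\setminus\{x^\star\}$: feasible
points by optimality and the absence of ties, and the others by the penalty term.
Hence one of them contains the compact set
$\{x\in K\mid\|x-x^\star\|\ge\varepsilon\}$. For this $\rho$, a minimizer
$x=(u,z)$ of $\pi_\rho$ over $K$ satisfies $\|x-x^\star\|<\varepsilon$, because
$\pi_\rho(x^\star)=f(x^\star)$.

Put $s:=\proj_\CC(c(x))$ and $y:=\rho(c(x)-s)\in\NC(s)$. For small $\Delta$ we have
$\XX\cap\ball(x,\Delta)\subseteq K$. Since $\pi_\rho$ is a differentiable function
of $u$ plus a linear function of $z$, uniformly in $w\in\XX\cap\ball(x,\Delta)$,
\[
0\le\pi_\rho(w)-\pi_\rho(x)
=\ip{\nabla_x\LL(x,y)+2(u-u^\star,0)}{w-x}+o(\Delta).
\]
So $\Psi_{\LL(\cdot,y)}(x,\Delta)\le(2\gamma+1)\varepsilon\Delta$ for some
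$\Delta\in(0,\varepsilon)$. Moreover $\|c(x)-s\|\le\|c(x)-c(x^\star)\|$. Letting
$\varepsilon\to0$ produces the sequences.
\end{proof}

After the reformulation with real copies in Remark~\ref{rem:scope}, this theorem
applies to every local minimizer of every instance of \eqref{P}. The proof of
Theorem~\ref{thm:conv} also yields $\Psi/\Delta_j\to0$ if the tolerance in Step~2
is tightened to $\varepsilon_j\min\{1,\Delta_j\}$, since it uses the radii of that
step unchanged.

\section{Concluding Remarks}

The convergence theorem of \cite{DM} holds as stated and follows from the estimate
\eqref{eq:key}. The necessity theorem does not hold as stated. Under \eqref{eq:H}
it reduces to a comparison within one finite fibre, at the price of a condition
that says little about the real variables. Dividing the measure by the radius
restores that information. Real copies of the integer variables then restore
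necessity for all problems, but small neighborhoods no longer contain different
integer configurations. A generally valid condition that does compare such
configurations would have to account for the duality gap in Theorem~\ref{thm:lp}.

\begin{thebibliography}{99}\small
\bibitem{ABMS} R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt.
On augmented Lagrangian methods with general lower-level constraints.
\emph{SIAM J. Optim.}, 18(4):1286--1309, 2007.

\bibitem{AHM} R.~Andreani, G.~Haeser, and J.~M. Mart\'inez.
On sequential optimality conditions for smooth constrained optimization.
\emph{Optimization}, 60(5):627--641, 2011.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2nd edition, 2017.

\bibitem{BDM} E.~G. Birgin, A.~De~Marchi, and P.~Mehlitz.
Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

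\bibitem{BM} E.~G. Birgin and J.~M. Mart\'inez.
\emph{Practical Augmented Lagrangian Methods for Constrained Optimization}.
SIAM, 2014.

\bibitem{DM} A.~De~Marchi.
Affordable mixed-integer Lagrangian methods: optimality conditions and convergence
analysis. arXiv:2406.12436, 2024.

\bibitem{MILA} A.~De~Marchi.
Mixed-integer linearity in nonlinear optimization: a trust region approach.
arXiv:2310.17285. Numbering follows the version of October 2024.

\bibitem{DJKM} A.~De~Marchi, X.~Jia, C.~Kanzow, and P.~Mehlitz.
Constrained composite optimization and augmented Lagrangian methods.
\emph{Math. Program.}, 201:863--896, 2023. arXiv:2203.05276.

\bibitem{Geo} A.~M. Geoffrion.
Lagrangean relaxation for integer programming.
\emph{Math. Programming Study}, 2:82--114, 1974.

\bibitem{HS} G.~Haeser and D.~O. dos Santos.
A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

\bibitem{McShane} E.~J. McShane.
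The Lagrange multiplier rule. \emph{Amer. Math. Monthly}, 80(8):922--925, 1973.
\end{thebibliography}

\end{document}
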